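# Periodicity Alignment Lowers Training Error: A Proof by One Explicit Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodicity alignment rearranges each window of a time series so that every position holds a fixed phase. The main theorem of the PAPer manuscript (Theorem 4.1) states that a linear model fitted to a seasonal random walk has residual sum of squares (RSS) equal to $(T-P)P\epsilon^2$ without alignment and at most $(T-2P+1)P\epsilon^2$ with it. The original argument approximates the singular vectors of a random matrix. We replace it with one explicit predictor and three second moments. This proves the theorem for expected errors in the small-noise limit, with its original constants, for every $P\ge2$ and $T>24P$. Some qualification is unavoidable, because the printed equality is false at a fixed noise level. In a separate and less elementary argument, we show that it fails for all large $T$, while both inequalities of the theorem hold.

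## 1 Introduction

Many forecasting tasks involve a pattern that repeats, such as a daily or weekly cycle. Sliding windows present this pattern to a model at every possible offset. PAPer (Anonymous, n.d.) removes the offset by rotating each window, and its Theorem 4.1 asserts that this alone lowers the training error of a linear model.

The only argument we know for that theorem is the original one. It estimates the singular vectors of the input matrix from its expected Gram matrix and treats them as almost independent of the noise. However, the inputs are partial sums of that same noise, and the approximation errors are not bounded.

This dependence is familiar from unit-root regression (Dickey & Fuller, 1979). At fixed noise, the aligned fit leads to the limiting trace statistic of Johansen (1988). The unaligned fit leads to the seasonal statistics of Hylleberg et al. (1990), which Osborn & Rodrigues (2002) express through a single vector Brownian motion. Nabeya (1999; 2001) studies moments and generating functions of such limits. Appendix B applies these established methods.

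Our short proof borrows three other ideas. Small-noise limits go back at least to Kadane (1971). Phillips & Magdalinos (2009) separate the direction of a dominant initial value from the remaining directions. The negative cross term we exploit is the classical bias caused by subtracting a sample mean in autoregression (Kendall, 1954; Marriott & Pope, 1954). From PAPer we keep the splitting of the inputs into a pattern and accumulated noise, and the observation that alignment repeats each noise term within a column.

This work contributes the following.

- We give an elementary proof of all three claims of Theorem 4.1 at small noise. It uses no singular vectors and no cited result.
- We make the condition $T\gg P$ explicit in that regime: $T>24P$ suffices.
- At every fixed noise level and for large $T$, we prove the two inequalities of Theorem 4.1 and disprove its equality.

## 2 Problem Formulation

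### 2.1 The Time Series

Fix a period $P\ge2$ and an initial pattern $a=(x_{1-P},\dots,x_0)$, written as a row vector. The series evolves by

$$x_{r+P}=x_r+\epsilon\xi_r\qquad(r\ge 1-P).$$

Let $b_r\in\mathbb R^P$ be the standard basis row whose index is congruent to $r$ modulo $P$. Let $S$ be the cyclic shift, $b_rS=b_{r-1}$. Matrix norms and inner products are Frobenius, and $X_t$ denotes row $t$ of $X$.

### 2.2 The Two Regressions

As in the appendix of PAPer, $T$ counts the training windows. Window $t$ has input $(x_t,\dots,x_{t+P-1})$, and its target is the next $P$ values. Alignment places $x_r$ in the position marked by $b_r$. The aligned $T\times P$ input and target matrices are therefore

$$X=\mathbf 1a+\epsilon C,\qquad Y=X+\epsilon N,$$

where $\mathbf 1$ is the all-ones column and

$$C_t=\sum_{r=1-P}^{t-1}\xi_rb_r,\qquad N_t=\sum_{r=t}^{t+P-1}\xi_rb_r. \tag{1}$$

Multiplying row $t$ by $S^{t-1}$ restores temporal order and gives the unaligned matrices $X',Y',C',N'$. Writing the model's coefficient matrix as $I+D$, we obtain

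$$\mathrm{RSS}_{\rm w/}=\epsilon^2\min_D\|N-XD\|^2,\qquad \mathrm{RSS}_{\rm w/o}=\epsilon^2\min_D\|N'-X'D\|^2. \tag{2}$$

These are random variables, and they are arbitrarily small with positive probability. The formulas of Theorem 4.1 must thus be read as statements about expectations.

## 3 Our Method

To bound a minimum from above, one candidate is enough. For $a\ne0$, set

$$\theta=\frac PT,\qquad R=I-\frac{a^\top a}{\|a\|^2},\qquad h=\frac{Xa^\top}{\|a\|^2}=\mathbf 1+\epsilon\,\frac{Ca^\top}{\|a\|^2}.$$

The column space of $X$ contains $h$. It also contains the columns of $CR=XR/\epsilon$, because $aR=0$. Let

$$F=N+2\theta\,CR,$$

and let $\bar F$ be the average of the rows of $F$. Our candidate for $XD$ is $h\bar F-2\theta\,CR$. By (2),

$$\mathrm{RSS}_{\rm w/}\le\epsilon^2\,\|F-h\bar F\|^2. \tag{3}$$

As $\epsilon\to0$, the norm on the right measures the spread of the rows of $F$ about their mean. Since $F$ is linear in the noise, second moments finish the calculation.

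## 4 Analyses of the Training Error

### 4.1 Qualitative Analysis

Without alignment, the pattern appears in all $P$ rotations and occupies all $P$ input directions. With alignment, it occupies one direction, which acts as an intercept and removes about $P^2\epsilon^2$ of error. The other $P-1$ directions carry pure random walks. Shrinking each walk slightly toward its sample mean removes more than $P\epsilon^2$ further. The total exceeds $P(2P-1)\epsilon^2$, which is the saving that Theorem 4.1 requires.

### 4.2 Mathematical Properties

We work in the setting of PAPer.

**Assumption 1.**

- *The series follows Section 2.1, with $P\ge2$, $\epsilon>0$, a deterministic pattern $a$, and independent $\xi_r\sim\mathcal N(0,1)$.*
- *The model is linear and is fitted by least squares.*
- *The look-back length and the horizon both equal $P$.*

PAPer also requires a "non-trivial" pattern but does not define the term. We call $a$ *non-trivial* if its $P$ cyclic shifts are linearly independent. This says that the noiseless unaligned regression has a unique solution, and it holds for almost every $a$.

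**Theorem 1.** *Under Assumption 1, let $a$ be non-trivial and let $T>24P$. Then*

$$\lim_{\epsilon\to0}\frac{\mathbb E\,\mathrm{RSS}_{\rm w/o}}{\epsilon^2}=(T-P)P,$$

*and for all sufficiently small $\epsilon$,*

$$\mathbb E\,\mathrm{RSS}_{\rm w/}<(T-2P+1)P\epsilon^2<\mathbb E\,\mathrm{RSS}_{\rm w/o}.$$

*Proof.* Given in Appendix A. □

Small noise is also the regime behind the original argument, which takes $X$ to be nearly of rank one and replaces its first left singular vector by $\mathbf 1/\sqrt T$. The next result shows that the limit is needed for the equality, but not for the inequalities.

**Theorem 2.** *Under Assumption 1, fix any $a$ and any $\epsilon>0$. For all sufficiently large $T$,*

$$\mathbb E\,\mathrm{RSS}_{\rm w/}<(T-2P+1)P\epsilon^2<\mathbb E\,\mathrm{RSS}_{\rm w/o}<(T-P)P\epsilon^2.$$

*Each of the three gaps has a positive limit as $T\to\infty$.*

*Proof.* Given in Appendix B. □

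## 5 Limitations

### 5.1 A Corrected Statement

We do not prove Theorem 4.1 word for word, since Theorem 2 refutes its equality for every period. Our claim of simplicity concerns Theorem 1. The proof of Theorem 2 uses classical facts about Brownian motion and gives no explicit threshold for $T$.

### 5.2 Testing Error and Reduced Rank

We make no claim about Theorems 4.2 and 4.3 of PAPer as printed. If its Equation (55) is taken as the definition of testing error, the expected testing error is $2P\epsilon^2-\mathbb E\,\mathrm{RSS}/T$. Our theorems then show that alignment raises it above $P(1+\frac{2P-1}{T})\epsilon^2$. This is the constant that the manuscript's Equations (46) and (55) produce, although its Theorem 4.2 states $2P+1$.

## 6 Conclusion

An intercept and a fixed amount of shrinkage already achieve the reduction in training error claimed for periodicity alignment. Evaluating this one predictor proves the small-noise theorem without any spectral analysis. At fixed noise, the claimed inequalities survive, but the exact value of the unaligned error does not.

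## References

Anonymous. PAPer: Periodicity alignment on periodic time series for forecasting. Manuscript under double-blind review, n.d.

N. H. Chan and C. Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. *Annals of Statistics*, 16:367–401, 1988.

D. A. Dickey and W. A. Fuller. Distribution of the estimators for autoregressive time series with a unit root. *Journal of the American Statistical Association*, 74:427–431, 1979.

S. Hylleberg, R. F. Engle, C. W. J. Granger, and B. S. Yoo. Seasonal integration and cointegration. *Journal of Econometrics*, 44:215–238, 1990.

N. Ikeda and S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*. North-Holland, 2nd edition, 1989.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

S. Johansen. Statistical analysis of cointegration vectors. *Journal of Economic Dynamics and Control*, 12:231–254, 1988.

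J. B. Kadane. Comparison of k-class estimators when the disturbances are small. *Econometrica*, 39:723–737, 1971.

M. G. Kendall. Note on bias in the estimation of autocorrelation. *Biometrika*, 41:403–404, 1954.

F. H. C. Marriott and J. A. Pope. Bias in the estimation of autocorrelations. *Biometrika*, 41:390–402, 1954.

S. Nabeya. Asymptotic moments of some unit root test statistics in the null case. *Econometric Theory*, 15:139–149, 1999.

S. Nabeya. Approximation to the limiting distribution of t- and F-statistics in testing for seasonal unit roots. *Econometric Theory*, 17:711–737, 2001.

D. R. Osborn and P. M. M. Rodrigues. Asymptotic distributions of seasonal unit root tests: A unifying approach. *Econometric Reviews*, 21:221–241, 2002.

P. C. B. Phillips and S. N. Durlauf. Multiple time series regression with integrated processes. *Review of Economic Studies*, 53:473–495, 1986.

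P. C. B. Phillips and T. Magdalinos. Unit root and cointegrating limit theory when initialization is in the infinite past. *Econometric Theory*, 25:1682–1715, 2009.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

# Appendices

## A Training Error at Small Noise

This appendix is the entire proof of Theorem 1.

### A.1 RSS without Alignment

We have $X'=H+\epsilon C'$, where the deterministic matrix $H$ has rows $aS^{t-1}$. Since $a$ is non-trivial, $H$ has rank $P$. Hence, for every outcome of the noise, the orthogonal projection $\Pi_\epsilon$ onto the column space of $X'$ converges to the projection $\Pi_0$ onto that of $H$.

By (2), $\mathrm{RSS}_{\rm w/o}/\epsilon^2=\|(I-\Pi_\epsilon)N'\|^2\le\|N'\|^2$. Each of the $P$ columns of $N'$ consists of $T$ distinct variables $\xi_r$, so it has identity covariance. Dominated convergence gives

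$$\frac{\mathbb E\,\mathrm{RSS}_{\rm w/o}}{\epsilon^2}\longrightarrow P\operatorname{tr}(I-\Pi_0)=(T-P)P>(T-2P+1)P.$$

### A.2 RSS with Alignment

Let $J=I-\mathbf 1\mathbf 1^\top/T$ be the centering matrix. The quantity $\mathbb E\|F-h\bar F\|^2$ is a polynomial in $\epsilon$ with constant term $\mathbb E\|JF\|^2$. By (3), it suffices to show that

$$\mathbb E\|JN+2\theta\,JCR\|^2<(T-2P+1)P.$$

Put $\rho_r=\|b_rR\|^2=\langle b_r,b_rR\rangle\ge0$. Any $P$ consecutive values of $\rho_r$ sum to $\operatorname{tr}R=P-1$. We bound the three terms of the square using (1).

**The noise term.** Each $\xi_r$ with $P\le r\le T$ appears $P$ times in one column of $N$. Therefore

$$\mathbb E\|JN\|^2=TP-\frac1T\,\mathbb E\Big\|\sum_tN_t\Big\|^2\le TP-P^2(1-\theta). \tag{4}$$

**The cross term.** We have $\mathbb E\langle N_s,C_tR\rangle=\sum_{s\le r<\min(s+P,\,t)}\rho_r\ge0$. This is $0$ when $t=s$. It equals $P-1$ when $t\ge s+P$, which covers at least $(T-P)^2/2$ pairs. Therefore

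$$\mathbb E\langle JN,JCR\rangle=-\frac1T\sum_{s,t}\mathbb E\langle N_s,C_tR\rangle\le-\frac{(P-1)T(1-\theta)^2}{2}. \tag{5}$$

**The walk term.** For $s<t$, we have $\mathbb E\|(C_t-C_s)R\|^2=\sum_{s\le r<t}\rho_r\le(P-1)(1+\frac{t-s}{P})$. There are at most $T^2/2$ such pairs, and $\sum_{s<t}(t-s)\le T^3/6$. Therefore

$$\mathbb E\|JCR\|^2=\frac1T\sum_{s<t}\mathbb E\|(C_t-C_s)R\|^2\le\frac{(P-1)T^2(1+3\theta)}{6P}. \tag{6}$$

Add (4), (5) and (6) with weights $1$, $4\theta$ and $4\theta^2$. Using $\theta T=P$ and then $P\le2(P-1)$,

$$
\begin{aligned}
\mathbb E\|JF\|^2&\le TP-P^2+\theta P^2-P(P-1)\Big[2(1-\theta)^2-\tfrac23(1+3\theta)\Big]\\
&\le TP-P^2-P(P-1)\Big(\tfrac43-8\theta\Big).
\end{aligned}
$$

Since $\theta<1/24$, the last factor exceeds $1$. The right side is thus less than $TP-P^2-P(P-1)=(T-2P+1)P$. This proves Theorem 1. □

## B Training Error at Fixed Noise

This appendix proves Theorem 2 and is not needed for Theorem 1. Dividing the series by $\epsilon$, we may assume $\epsilon=1$.

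Let $W$ be a standard Brownian motion in $\mathbb R^P$, written as a row, and define

$$A=\int_0^1W^\top W\,ds,\qquad M=\int_0^1W^\top dW,\qquad g(A,M)=\operatorname{tr}(M^\top A^{-1}M).$$

The matrix $A$ is almost surely positive definite. Write $A^\circ=\frac1P\sum_{i=0}^{P-1}S^{-i}AS^i$, and define $M^\circ$ in the same way. Set

$$\kappa=\mathbb E\,g(A,M),\qquad\kappa'=\mathbb E\,g(A^\circ,M^\circ).$$

Theorem 2 follows from two statements, which we prove in turn:

$$\mathbb E\,\mathrm{RSS}_{\rm w/}=(T-\kappa)P+o(1),\qquad\mathbb E\,\mathrm{RSS}_{\rm w/o}=(T-\kappa')P+o(1), \tag{7}$$

$$P<\kappa'<2P-1<\kappa. \tag{8}$$

We use four classical facts. In (F2) and (F3), $V$ is a standard Brownian motion in $\mathbb R^d$ and $Q=\int_0^1\|V\|^2ds$.

- **(F1)** Let $\eta_k$ be independent $\mathcal N(0,I_P)$ rows, and let $Z_{k+1}=Z_k+\eta_k$, with $Z_0$ not depending on $n$. Then $\big(n^{-2}\sum_{k<n}Z_k^\top Z_k,\ n^{-1}\sum_{k<n}Z_k^\top\eta_k\big)$ converges in law to $(A,M)$ (Phillips & Durlauf, 1986; Chan & Wei, 1988).
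- **(F2)** For $u>0$, we have $\mathbb E[e^{-u^2Q/2}\mid V(1)=y]=(u/\sinh u)^{d/2}\,e^{-\|y\|^2(u\coth u-1)/2}$ (Lévy's formula; Revuz & Yor, 1999, Chapter XI).
- **(F3)** For $d=2$, conditionally on the process $\|V\|$, the variable $\int_0^1(V_1\,dV_2-V_2\,dV_1)$ has law $\mathcal N(0,Q)$ (Ikeda & Watanabe, 1989, Chapter VI).
- **(F4)** For a polynomial of degree at most two in jointly Gaussian variables, the $L^8$ norm is at most an absolute constant times the $L^2$ norm (Janson, 1997, Chapter 5).

### B.1 Passage to the Limit

Let $n=\lfloor T/P\rfloor$. Implied constants may depend on $P$ and $a$. Least squares gives $\mathrm{RSS}_{\rm w/}=\|N\|^2-G$, where $G=g(X^\top X,X^\top N)$. The same holds without alignment, with primes. The required inverses exist almost surely for large $n$, as shown below. Also $\mathbb E\|N\|^2=\mathbb E\|N'\|^2=TP$.

**Convergence in law.** For $1\le i\le P$, define

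$$A_i=n^{-2}\sum_tX_t^\top X_t,\qquad M_i=n^{-1}\sum_tX_t^\top N_t,$$

with sums over $t=i,\,i+P,\,\dots,\,i+(n-1)P$. Since $X_{t+P}=X_t+N_t$, (F1) shows that $(A_1,M_1)$ converges in law to $(A,M)$.

We next compare adjacent phases, measuring all sizes in $L^2$. We have $X_t=O(\sqrt n)$ and $X_{t+1}=X_t+\xi_tb_t$, so $A_{i+1}-A_i=O(n^{-1/2})$. From $N_{t+1}=N_t+(\xi_{t+P}-\xi_t)b_t$ we get

$$X_{t+1}^\top N_{t+1}-X_t^\top N_t=(\xi_{t+P}X_{t+P}-\xi_tX_t)^\top b_t-\xi_{t+P}N_t^\top b_t+\xi_tb_t^\top N_{t+1}.$$

Sum this over one phase. The first term telescopes to $O(\sqrt n)$. Each nonzero entry of either remaining sum adds $n$ uncorrelated products $\xi_r\xi_{r'}$ with $r\ne r'$, so it is also $O(\sqrt n)$. Hence $M_{i+1}-M_i=O(n^{-1/2})$.

The fewer than $P$ rows with $t>nP$ are negligible at these scales. Summing over phases therefore gives, in law,

$$(n^{-2}X^\top X,\ n^{-1}X^\top N)\to(PA,PM),\qquad(n^{-2}X'^\top X',\ n^{-1}X'^\top N')\to(PA^\circ,PM^\circ).$$

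Thus $G\to P\,g(A,M)$ and $G'\to P\,g(A^\circ,M^\circ)$ in law.

**Convergence of means.** It suffices to bound $G$ and $G'$ in $L^2$. We have

$$G\le\|n^{-1}X^\top N\|^2\cdot n^2\operatorname{tr}(X^\top X)^{-1},$$

and likewise with primes. We bound both factors in $L^4$.

The summands of $M_1$ are martingale differences, so $M_1$, and hence every $M_i$, is bounded in $L^2$. By (F4), the first factor is bounded in $L^4$, with or without primes.

For the second factor, let $Z$ consist of rows $1,\,1+P,\,\dots,\,1+(n-1)P$ of $X$. These are also rows of $X'$. The columns of $Z$ are independent Gaussian vectors with covariance $(\min(k,l))_{k,l\le n}$. The inverse of this covariance is a second-difference matrix with eigenvectors $(\sin k\phi_m)_k$, where $\phi_m=\frac{(2m-1)\pi}{2n+1}$. The $m$-th largest eigenvalue of the covariance is therefore

$$\lambda_m=\frac1{4\sin^2(\phi_m/2)}\ge\frac{n^2}{m^2\pi^2}.$$

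Take $m=P+8\le n$. Let $\Lambda$ hold the top $m$ eigenvalues and $U$ the corresponding orthonormal eigenvectors. Then $\Gamma=\Lambda^{-1/2}U^\top Z$ is an $m\times P$ matrix of independent Gaussians with unit variance. In the semidefinite order,

$$X^\top X,\ X'^\top X'\ \succeq\ Z^\top Z\ \succeq\ \lambda_m\Gamma^\top\Gamma.$$

Each diagonal entry of $(\Gamma^\top\Gamma)^{-1}$ is the reciprocal of the squared distance from one column of $\Gamma$ to the span of the others. Given those others, this squared distance is noncentral $\chi^2_9$, so it stochastically dominates a central $\chi^2_9$. Since $\mathbb E(\chi_9^2)^{-4}<\infty$, the second factor is bounded in $L^4$. This proves (7).

### B.2 RSS without Alignment

Let $f_0,\dots,f_{P-1}$ be the unit Fourier column vectors. They are eigenvectors of $S$ with distinct eigenvalues. In this basis, averaging over shifts deletes the off-diagonal entries, so

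$$g(A^\circ,M^\circ)=\sum_k\frac{|f_k^*Mf_k|^2}{f_k^*Af_k}=\sum_k\frac{\big|\int_0^1\overline{Wf_k}\,d(Wf_k)\big|^2}{\int_0^1|Wf_k|^2ds}.$$

Itô's formula gives $\int_0^1\langle V,dV\rangle=(\|V(1)\|^2-d)/2$. Accordingly, define

$$\gamma_d=\mathbb E\,\frac{(\|V(1)\|^2-d)^2}{4Q}.$$

If $f_k$ is real, the $k$-th summand has mean $\gamma_1$. Otherwise $Wf_k$ has the law of $(V_1+iV_2)/\sqrt2$, and by (F3) the mean is $(\gamma_2+1)/2$. We will show that

$$1<\gamma_1<\tfrac32,\qquad1<\gamma_2<2. \tag{9}$$

Every summand then has mean strictly between $1$ and $3/2$, so $P<\kappa'<3P/2\le2P-1$.

By (F2), weighting by $e^{-u^2Q/2}$ turns the law of $V(1)$ into $(\cosh u)^{-d/2}$ times the law $\mathcal N(0,\frac{\tanh u}{u}I_d)$. Since $1/Q=\int_0^\infty ue^{-u^2Q/2}du$, Tonelli's theorem yields

$$\gamma_d=\frac14\int_0^\infty\frac{d(d+2)u^{-1}\tanh^2u-2d^2\tanh u+d^2u}{(\cosh u)^{d/2}}\,du.$$

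Now $\int_0^\infty\tanh u\,(\cosh u)^{-d/2}du=2/d$. Setting

$$K_d=\int_0^\infty\frac{\tanh^2u}{u(\cosh u)^{d/2}}\,du,\qquad L_d=\int_0^\infty\frac{u}{(\cosh u)^{d/2}}\,du,$$

we obtain

$$\gamma_1=\tfrac14(3K_1+L_1-4),\qquad\gamma_2=2K_2+L_2-2. \tag{10}$$

To bound $L_d$, write $\cosh u=\frac12e^u(1+y)$ with $y=e^{-2u}$. Taylor's theorem gives $1-py<(1+y)^{-p}<1$ for $p>0$, and $(1+y)^{-3/2}\le1-\frac32y+\frac{15}8y^2$. Integrating,

$$5.54<\sqrt2\,\big(4-\tfrac2{25}\big)<L_1<4\sqrt2<5.66,\qquad\tfrac{16}9<L_2<2,$$

$$L_3\le2^{3/2}\big(\tfrac49-\tfrac6{49}+\tfrac{15}{242}\big)<1.09.$$

Integration by parts gives $L_4=\ln2<0.7$.

By Cauchy–Schwarz,

$$K_dL_{d+2}\ge\Big(\int_0^\infty\tanh u\,(\cosh u)^{-(d+1)/2}du\Big)^2=\frac4{(d+1)^2},$$

so $K_1>0.91$ and $K_2>0.63$.

For upper bounds we use $\tanh u\le\min(u,1)$. This gives $K_2\le\int_0^\infty\frac{\tanh u}{\cosh u}du=1$. With Cauchy–Schwarz, it also gives

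$$K_1\le\int_0^1u\,du+\sqrt2\int_1^\infty\frac{e^{-u/2}}u\,du\le\frac12+\sqrt{2/e}<1.36.$$

Substituting in (10), we find $1.06<\gamma_1<1.44$ and $1.03<\gamma_2<2$. This proves (9).

### B.3 RSS with Alignment

Let $w=W(1)$. Choose an orthogonal matrix $O$, measurable in $w$, with $wO=\|w\|b_1$. The process $\beta(s)=(W(s)-sw)O$ is a standard Brownian bridge in $\mathbb R^P$, independent of $w$, and

$$W(s)O=\big(s\|w\|+\beta_1(s),\ \beta_2(s),\ \dots,\ \beta_P(s)\big).$$

Put $\tilde A=O^\top AO$ and $\tilde M=O^\top MO$. By Cauchy–Schwarz, $v^\top\tilde A^{-1}v\ge v_i^2/\tilde A_{ii}$ for every column $v$ and index $i$. Applying this to the columns of $\tilde M$ gives

$$g(A,M)=g(\tilde A,\tilde M)\ge\frac{\tilde M_{21}^2}{\tilde A_{22}}+\sum_{j=2}^P\frac{\tilde M_{jj}^2}{\tilde A_{jj}}, \tag{11}$$

where $\tilde A_{jj}=\int_0^1\beta_j^2\,ds$ for $j\ge2$.

For the first term, rotating the Riemann sums that define $M$ shows that

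$$\tilde M_{21}=\|w\|\int_0^1\beta_2\,ds+\int_0^1\beta_2\,d\beta_1.$$

Given $w$ and $\beta_2$, the last integral is centered with variance $\int\beta_2^2-(\int\beta_2)^2$. Since $\mathbb E\|w\|^2=P\ge1$, we get $\mathbb E[\tilde M_{21}^2\mid\beta_2]\ge\tilde A_{22}$. The first term of (11) thus has mean at least $1$.

For $j\ge2$, Itô's identity $M+M^\top=w^\top w-I$ gives $\tilde M_{jj}=-\frac12$. By (F2) with $d=1$ and $y=0$, together with $\sinh u\le e^u/2$,

$$\mathbb E\,\frac{\tilde M_{jj}^2}{\tilde A_{jj}}=\frac14\int_0^\infty u\sqrt{\frac u{\sinh u}}\,du\ge\frac{\sqrt2}4\int_0^\infty u^{3/2}e^{-u/2}du=\frac{3\sqrt\pi}2>2.$$

Hence $\kappa>1+2(P-1)=2P-1$. This completes (8) and proves Theorem 2. □
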